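# Status Updating with Unbiased Time Stamps and Biased Age

Claude

*Autonomous unpublished manuscript*

**Abstract.** The status updating system of Siddiky and Arafa is revisited. Servers issue unbiased time stamps whose variance falls with their rest time, and the age of information (AoI) is computed from these stamps. The threshold policy proposed there ignores the stamps. It is determined here how much lower the same objective can be driven by policies that react to the stamps without altering them.

For a single process, take any point of the known trade-off curve, with error $\tau$ and mean inter-update time $m$. The pairs of true and displayed AoI that can be approached, over all causal policies and all error laws, are shown to form exactly a parabolic region. Hence the displayed AoI can be lowered by up to $\tau/(2m)$ and no more, and at this extreme the true AoI rises by the same amount. For every fixed error law, a strict improvement exists whenever the threshold policy waits with positive probability.

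For two or more identical processes, scheduling creates a second source of bias, which is bounded from both sides. This yields a dichotomy. An error penalty that keeps noisy servers from outscoring perfect ones, uniformly over large sample arrival rates, always exists for one process. For several identical processes, it exists if and only if the service time satisfies $\mathrm P(Y\le u)=O(u)$.

## I. Introduction

Monitoring and control systems act on data whose value decays with time, and the age of information (AoI) is the standard measure of that decay [2], [3]. A destination computes the AoI by subtracting a time stamp from the current time. Noisy stamps therefore give rise to two ages, the *displayed* AoI and the *true* AoI. In this work, we determine how far apart their long-term averages can be when every stamp is unbiased.

Two rules recur in the AoI literature: wait until the age reaches a threshold [4], and serve the process of maximum age first [5]. Both were derived for exact stamps. Imperfect timing information has been studied in the form of clock offsets [6], clock drift [7], and ages that the scheduler must estimate [8]. In *timestomping*, an adversary rewrites stamps so that stale data looks fresh [9], [10].

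The closest work is that of Siddiky and Arafa [1]. Their stamps are unbiased, and a server lowers their variance by sleeping. They minimize the displayed AoI subject to a bound on the mean square stamp error. For one process, they restrict the waiting time to be a function of the previous service time, since such policies are optimal in related problems. Within this class, they show that the errors do not affect the average AoI and that a threshold policy is optimal. Their two multi-process policies also ignore the stamps.

This restriction loses optimality. A policy can keep a forward-dated stamp on display for a long time and replace a back-dated one quickly, which lowers the displayed AoI without falsifying anything. The two standard rules do this unintentionally when they are run on the displayed AoI. The mechanism is a selection bias of the kind bounded by Russo and Zou [11] and by Jiao, Han and Weissman [12], and we adapt their Cauchy–Schwarz and change-of-measure steps. The additional difficulty here is that selecting a stamp costs age and also changes the variance of later stamps.

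Specifically, for one process we find the exact region of true and displayed AoI, taken over all error laws, at each point of the trade-off curve of [1] (Theorem 1). The policy of [1] is optimal for the true AoI, but not for the displayed AoI that it was designed to minimize. We then fix the error law (Theorem 2). We find the leading term of the best improvement for small errors, when the service time has no atom at the threshold, and for large Gaussian errors. For identical processes, we bound the improvement over all joint scheduling and waiting policies from above and below (Theorem 3). Corollaries 1 and 2 determine when weighting the error can keep a noisy server from outscoring a perfect one.

## II. System Model and Problem Formulation

We use the model of [1] with $K$ statistically identical processes, each with its own server. Samples are indexed in their order on the shared channel. At the $i$th delivery time $D_i$, the policy selects a process and a waiting time $W_i\ge0$. The selected server wakes up at $D_i+W_i$. Its sample is generated and delivered at
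$$S_{i+1}=D_i+W_i+X_{i+1},\qquad D_{i+1}=S_{i+1}+Y_{i+1}.$$
The $X_i$ are i.i.d. $\exp(\lambda)$. The service times $Y_i\ge0$ are i.i.d., with mean $\mu>0$ and finite second moment. We write $s=\mu+1/\lambda$. *Epoch* $i$ is the interval $[D_i,D_{i+1})$, and its length is $L_i$. At $D_0=0$, the destination holds a correctly stamped sample of age $Y_0$ from each process.

The *rest time* $R_i$ runs from the selected server's previous sample to its wake-up at $D_i+W_i$. The received stamp is $S'_{i+1}=S_{i+1}+Z_{i+1}$, where
$$Z_{i+1}=\sigma\sqrt{h(R_i)}\,N_{i+1},\qquad\sigma>0.\tag{1}$$
The $N_i$ are i.i.d. with mean $0$ and variance $1$, and we call their distribution the *error law*. The three sequences $X,Y,N$ are independent. The function $h:[0,\infty)\to(0,1]$ is strictly decreasing, convex and twice continuously differentiable, e.g., $h(x)=\exp(-\alpha x)$ with $\alpha>0$. Thus the stamps are unbiased with variance function $\sigma^2h$. These two moments are all that [1] specifies.

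A *policy* decides at $D_i$ on the basis of the history $\mathcal F_i$, generated by $X_j,Y_j,N_j$ for $j\le i$ and an independent random seed. We require $\mathrm E[W_i^2]<\infty$. This uses no extra information: in [1] the transmitting side knows $Y_i$, so on delivery it knows $S_i=D_i-Y_i$ as well as its own stamp. A policy is *blind* if it does not use the $N_j$.

The displayed AoI $a_k(t)$ is $t$ minus the stamp of the last delivered sample of process $k$. As in [1], it is not clipped at zero, and our extremal constructions use this. The true AoI $\Delta_k(t)$ uses the generation time instead. Let
$$A_n=\frac{\mathrm E\int_0^{D_n}\sum_ka_k(t)\,dt}{\mathrm E[D_n]},\qquad \Delta_n=\frac{\mathrm E\int_0^{D_n}\sum_k\Delta_k(t)\,dt}{\mathrm E[D_n]},\qquad e_n=\frac1n\sum_{i=1}^n\mathrm E[Z_i^2].$$
We set $\overline{\mathtt{AoI}}=\limsup A_n$ and $\overline\Delta=\limsup\Delta_n$. For $K=1$, $\overline{\mathtt{AoI}}$ is the metric of [1]. For $K\ge2$, we average over channel epochs as in [5], whereas [1] averages over each process's own epochs. The two conventions agree for the policies of [1].

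As in [1], the total error is
$$\overline{\mathtt e}=\sum_{k=1}^K\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathrm E[Z_{k,i}^2],$$
where $Z_{k,i}$ is the error of the $i$th sample of process $k$, or $0$ if there is no such sample. Hence $\limsup e_n\le\overline{\mathtt e}\le K\sigma^2$, and the first inequality is an equality for $K=1$. The two problems posed in [1] are
$$\min\ \overline{\mathtt{AoI}}\ \ \text{s.t.}\ \ \overline{\mathtt e}\le\tau,\qquad\text{and}\qquad\min\ \beta\,\overline{\mathtt{AoI}}+(1-\beta)\,\overline{\mathtt e}.$$

Let $\theta_K=\inf\overline\Delta$ over all policies. Stamps can be simulated from the seed, so $\theta_K$ is also the optimal AoI of error-free servers. Every blind policy has $\overline{\mathtt{AoI}}=\overline\Delta\ge\theta_K$. We call a weight $\beta\in(0,1]$ *safe* if
$$\beta\,\overline{\mathtt{AoI}}+(1-\beta)\,\overline{\mathtt e}\ge\beta\,\theta_K$$
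for every $\sigma$, every error law and every policy. Under a safe weight, noisy servers never outscore perfect ones.

## III. The Single Process Setting

For $K=1$ we have $R_i=Y_i+W_i$. Put $G_i=R_i+1/\lambda$, so that $\mathrm E[L_i]=\mathrm E[G_i]$. The true area of epoch $i$ is $\frac12[(R_i+X_{i+1}+Y_{i+1})^2-Y_i^2]$, whose mean is $\frac12(\mathrm E[G_i^2]+\lambda^{-2})+\mu\mathrm E[G_i]$. The displayed area is smaller by $Z_iL_i$, whose mean is $\mathrm E[Z_iW_i]=\mathrm E[Z_iG_i]$.

For a horizon $n$, let $(Y,Z,R,G)$ denote these variables at an independent uniform index in $\{0,\dots,n-1\}$. Then
$$\Delta_n=\mu+\frac{\mathrm E[G^2]+\lambda^{-2}}{2\mathrm E[G]},\qquad\Delta_n-A_n=\frac{\mathrm E[ZG]}{\mathrm E[G]}.\tag{2}$$
Moreover, $R\ge Y$, $\mathrm E[Z|Y]=0$, and $\mathrm E[Z^2]\le e_n=\sigma^2\mathrm E[h(R)]$.

We first recall the solution of [1]. The threshold $\xi$ gives the rest time $R^\xi=\max(Y,\xi)$. Denote its mean epoch length, AoI and error by $m(\xi)$, $A(\xi)$ and $\tau(\xi)$. We may take $\xi\ge y_0=\operatorname{ess\,inf}Y$, and on this range $\tau(\cdot)$ is strictly decreasing.

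Let $d(\xi)=\xi+s-A(\xi)$. Differentiating (2) gives, almost everywhere, $A'=\mathrm P(Y\le\xi)\,d/m$ and $(md)'=m$. So there is a smallest $\xi^\circ\ge y_0$ with $d(\xi^\circ)\ge0$. It minimizes $A(\cdot)$, and $d\ge0$ beyond it. The trade-off curve of [1] consists of the points $(\tau(\xi),A(\xi))$ with $\xi\ge\xi^\circ$. We fix such a $\xi$ and write
$$\tau=\tau(\xi),\qquad A^*=A(\xi),\qquad m=m(\xi),\qquad\delta=\frac{\tau}{2m}.$$

### A. The Region of True and Displayed AoI

We start from the Lagrangian of [1]. Let $\gamma=d(\xi)/|h'(\xi)|\ge0$ and
$$\Psi(r)=\tfrac12\left(r+\tfrac1\lambda\right)^2-(A^*-\mu)\left(r+\tfrac1\lambda\right)+\gamma h(r).$$
Applying (2) to an arbitrary policy and to $R^\xi$, and using $\mathrm E[Z|Y]=0$, gives
$$\mathrm E[G](\Delta_n-A^*)=\mathrm E[\Psi(R)-\Psi(R^\xi)]+\gamma\sigma^{-2}(\tau-e_n),\tag{3}$$
$$\mathrm E[G](\Delta_n-A_n)=\mathrm E[Z(R-R^\xi)].\tag{4}$$

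Observe that $\Psi'(\xi)=0$ and $\Psi''\ge1$. Also, either $R^\xi=\xi$ or $R\ge R^\xi>\xi$. In both cases, convexity gives
$$\Psi(R)-\Psi(R^\xi)\ge\tfrac12(R-R^\xi)^2,\qquad h(R)-h(R^\xi)\ge h'(\xi)(R-R^\xi).\tag{5}$$

Now suppose that $\overline{\mathtt e}\le\tau$. As $n\to\infty$, the second inequality in (5) gives
$$\mathrm E[G]\ge m-o(1).\tag{6}$$
The first inequality and (3) give $\mathrm E[(R-R^\xi)^2]\le2\mathrm E[G](\Delta_n-A^*+o(1))$. Applying Cauchy–Schwarz to (4), we obtain
$$(\Delta_n-A_n)^2\le(4\delta+o(1))(\Delta_n-A^*+o(1)).$$

If $\overline\Delta=\infty$, this forces $\overline{\mathtt{AoI}}=\infty$. Otherwise, the implied upper bound on $A_n$ is increasing in $\Delta_n$, so it passes to the limits superior. The lower bound passes along a subsequence with $\Delta_n\to\overline\Delta$. Therefore
$$\left(\overline\Delta-\overline{\mathtt{AoI}}\right)^2\le4\delta\left(\overline\Delta-A^*\right).\tag{7}$$

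Next, we show that every point of (7) can be approached. Fix $\xi'\ge y_0$, $\kappa\in\mathbb R$ and $\kappa'\ge0$. Consider the law that equals $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. Use it as the error law if $\kappa\ge0$, and use its reflection if $\kappa<0$. Let the policy draw independent variables $N_i'$ from the unreflected law, and set
$$J_i=\kappa Z_i+\kappa'N_i',\qquad R_i=\max(Y_i,\xi'+J_i).\tag{8}$$

The following estimates hold uniformly in $i\ge1$ as $p\to0$. First, $\mathrm E|J_i|=O(\sqrt p)$ and $h$ is Lipschitz. Hence $\mathrm E[G_i]\to m(\xi')$ and $\mathrm E[Z_i^2]\to\tau(\xi')$.

Second, consider the remainder $R_i-\max(Y_i,\xi')-J_i$. If $J_i\le0$, its absolute value is at most $|J_i|=O(\sqrt p)$. If $J_i>0$, its absolute value is at most $Y_i$. The latter case requires $N_i$ or $N_i'$ to take its rare value, an event that is independent of $Y_i$ and has probability at most $2p$. So the remainder tends to $0$ in mean square.

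Finally, $\mathrm E[J_i|Y_i]=0$, $\mathrm E[J_i^2]=\kappa^2\mathrm E[Z_i^2]+\kappa'^2$ and $\mathrm E[Z_iJ_i]=\kappa\mathrm E[Z_i^2]$. Substituting in (2),
$$\overline{\mathtt e}\to\tau(\xi'),\qquad\overline\Delta\to A(\xi')+\frac{\kappa^2\tau(\xi')+\kappa'^2}{2m(\xi')},\qquad\overline\Delta-\overline{\mathtt{AoI}}\to\frac{\kappa\,\tau(\xi')}{m(\xi')}.\tag{9}$$

For $\xi'>\xi$ and small $p$, the constraint $\overline{\mathtt e}\le\tau$ holds. Letting $\xi'\downarrow\xi$ and varying $\kappa,\kappa'$ covers all of (7). For $\kappa=1$ and $\kappa'=0$, the policy (8) is $W_i=[\xi'-a(D_i)]^+$, which uses only the displayed AoI. This establishes the following result.

**Theorem 1.** *Let $K=1$ and $\xi\ge\xi^\circ$. Consider the finite pairs $(\overline\Delta,\overline{\mathtt{AoI}})$ attained over all error laws and all policies with $\overline{\mathtt e}\le\tau$. Their closure is*
$$\left\{(\Delta,A):(\Delta-A)^2\le4\delta(\Delta-A^*)\right\},\qquad\delta=\frac{\tau}{2m}.$$
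*In particular, the infimum of $\overline{\mathtt{AoI}}$ is $A^*-\delta$, and it is approached by thresholding the displayed AoI. Along any sequence that approaches it, $\overline\Delta\to A^*+\delta$.*

The last claims follow by writing the lower boundary as $A=A^*-\delta+(\sqrt{\Delta-A^*}-\sqrt\delta)^2$. The same formula shows what the destination can conclude. A displayed AoI of $A^*$ guarantees a true AoI of at most $A^*+4\delta$, and no smaller bound holds for all error laws.

We now turn to the weighted problem. Take $\xi=\xi^\circ$ and replace $\gamma$ by $0$. The first inequality in (5) remains valid, because $\Psi'(\xi^\circ)=d(\xi^\circ)\ge0$, with equality unless $R^{\xi^\circ}=Y$. Then (3) gives $\theta_1=A(\xi^\circ)$. Subtracting (4), every policy satisfies
$$\mathrm E[G](A_n-\theta_1)\ge\mathrm E\left[\tfrac12(R-R^{\xi^\circ})^2-Z(R-R^{\xi^\circ})\right]\ge-\tfrac12e_n.$$
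Since $\mathrm E[G]\ge s$,
$$\overline{\mathtt{AoI}}\ge\theta_1-\frac{\overline{\mathtt e}}{2s}.\tag{10}$$

Conversely, take $\xi'=y_0$, $\kappa=1$ and $\kappa'=0$ in (9). The weighted cost approaches
$$\beta A(y_0)+\left(1-\beta-\frac\beta{2s}\right)\sigma^2\mathrm E[h(Y)].$$
Together with (10), this proves the following.

**Corollary 1.** *For $K=1$, a weight $\beta$ is safe if and only if $\beta\le2s/(1+2s)$. For larger $\beta$, the weighted cost is unbounded below over $\sigma$, error laws and policies.*

In particular, $\beta=2\mu/(1+2\mu)$ is safe for every $\lambda$.

### B. A Fixed Error Law

The extreme points above use highly skewed errors. We now fix the error law and define the best improvement
$$\Gamma=A^*-\inf\left\{\overline{\mathtt{AoI}}:\overline{\mathtt e}\le\tau\right\}.$$
When $\sigma$ varies we keep $\xi$ fixed. Then $A^*$, $m$ and $\Psi$ do not change, and $\tau=\sigma^2\bar h$ with $\bar h=\mathrm E[h(R^\xi)]$.

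*Perturbing the threshold.* Suppose that $\mathrm P(Y<\xi)>0$, and choose $\xi_1<\xi$ with $q_1=\mathrm P(Y\le\xi_1)>0$. Let $\phi(N)$ be a centered truncation of $N$ with $c_1=\mathrm E[N\phi(N)]>0$, and let $c_2=\mathrm E[\phi(N)^2]$. For $i\ge1$, set
$$U_i=\sqrt{h(\max(Y_{i-1},\xi))}\,\phi(N_i),\qquad R_i=\begin{cases}\xi+\epsilon U_i+\eta,&Y_i\le\xi_1,\\ \max(Y_i,\xi),&Y_i>\xi_1.\end{cases}$$
Here $\eta$ solves $\mathrm E[h(\xi+\epsilon U_i+\eta)]=h(\xi)$. Since $U_i$ is bounded and centered and $h'(\xi)<0$, a solution $\eta=O(\epsilon^2)$ exists for small $\epsilon$. Then $R_i\ge Y_i$. Also $\overline{\mathtt e}=\tau$, because $U_i$ is independent of $Y_i$.

As $\epsilon\to0$, the long-run right side of (3) is $\frac12q_1\bar hc_2\Psi''(\xi)\epsilon^2(1+o(1))$. That of (4) is $q_1\bar hc_1\sigma\epsilon(1+o(1))$. Therefore
$$A^*-\overline{\mathtt{AoI}}=\frac{q_1\bar h}{m}\left[c_1\sigma\epsilon(1+o(1))-\tfrac12c_2\Psi''(\xi)\epsilon^2(1+o(1))\right].\tag{11}$$
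The $o(1)$ terms do not depend on $\sigma$, since the $R_i$ do not.

For fixed $\sigma$, (11) is positive when $\epsilon$ is small. For $\sigma\to0$, take $\epsilon=\sigma/\Psi''(\xi)$. Then remove the truncation, so that $c_1,c_2\to1$, and let $\xi_1\uparrow\xi$. This gives
$$\liminf_{\sigma\to0}\frac\Gamma\delta\ge\frac{\mathrm P(Y<\xi)}{\Psi''(\xi)},$$
which is trivial if $\mathrm P(Y<\xi)=0$.

*A matching bound for small errors.* Assume that $\mathrm P(Y=\xi)=0$. With $r_y=\max(y,\xi)$, let
$$\psi(y,z)=\sup_{r\ge y}\left\{z(r-r_y)-\Psi(r)+\Psi(r_y)\right\}.$$
By (5), $0\le\psi\le z^2/2$, and only $|r-r_y|\le2|z|$ matters in the supremum. If $y>\xi$, then $\psi(y,z)=0$ for $|z|\le\Psi'(y)$. If $y<\xi$, a Taylor expansion gives $\psi(y,z)/z^2\to1/(2\Psi''(\xi))$ as $z\to0$. By dominated convergence,
$$\omega_\sigma:=\sup_{0<v\le\sigma}\frac{\mathrm E[\psi(Y,vN)]}{v^2}\to\frac{\mathrm P(Y<\xi)}{2\Psi''(\xi)}\qquad\text{as }\sigma\to0.$$

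The scale of $Z_i$ in (1) is independent of $(Y_i,N_i)$. So (3) and (4) give, for every feasible policy,
$$\mathrm E[G](A^*-A_n)\le\mathrm E[\psi(Y,Z)]+o(1)\le\omega_\sigma\tau+o(1).$$
By (6), $\Gamma\le2\omega_\sigma\delta$.

*Large Gaussian errors.* Let $N$ be Gaussian and $v_0=\sigma^2h(y_0)$. Since $R_i\ge y_0$, we have $\ln\mathrm E[\exp(tZ)]\le t^2v_0/2$ for $t>0$. Let $\mathrm E^*$ denote expectation under the density $G/\mathrm E[G]$. By (2) and Jensen's inequality,
$$t(\Delta_n-A_n)=\mathrm E^*\ln\frac{\exp(tZ)\,\mathrm E[G]}{G}+\mathrm E^*\ln\frac G{\mathrm E[G]}\le\frac{t^2v_0}2+\ln\frac{2\Delta_n}s.$$
Using $\ln(t\Delta_n)\le t\Delta_n$, we get $A_n\ge-tv_0/2-t^{-1}\ln(2/(st))$. The choice $t=\sqrt{2\ln\sigma/v_0}$ gives $\Gamma\le(1+o(1))\sqrt{2v_0\ln\sigma}$ as $\sigma\to\infty$.

To match this, the server occasionally skips its sleep in order to draw a noisy stamp. Choose $\xi'>\xi$ and an integer $M\ge2$ with $1/M+\mathrm E[h(R^{\xi'})]\le\bar h$. Choose $y_1>y_0$ and $0<c<1$, and put $z=\sigma\sqrt{2c\,h(y_1)\ln\sigma}$. Set
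$$R_i=\begin{cases}Y_i,&M\mid i,\\ \max(Y_i,\xi')+\sigma\mathbf 1\{Z_i>z\},&\text{otherwise.}\end{cases}$$
This policy is feasible by the choice of $M$.

Let $p$ be the probability that the extra sleep of length $\sigma$ occurs at the uniform index. For $i\equiv1\pmod M$,
$$\mathrm P(Z_i>z)\ge\mathrm P(Y\le y_1)\,\mathrm P\left(N>\sqrt{2c\ln\sigma}\right)=\sigma^{-c+o(1)}.$$
Hence $p\sigma\to\infty$, uniformly in $n\ge2M$. Moreover,
$$\mathrm E[G]=p\sigma+O(1),\qquad\mathrm E[G^2]\le2p\sigma^2+O(1),\qquad\mathrm E[ZG]\ge zp\sigma.$$
By (2), $A_n\le O(\sigma)-(1-o(1))z$. Letting $c\uparrow1$ and $y_1\downarrow y_0$ completes the proof of the next theorem.

**Theorem 2.** *Let $K=1$, and fix $\xi\ge\xi^\circ$ and the error law.*

1. *If $\mathrm P(Y<\xi)>0$, then $\Gamma>0$ for every $\sigma>0$.*
2. *If $\mathrm P(Y=\xi)=0$, then, whatever the error law,*
$$\lim_{\sigma\to0}\frac{\Gamma}{\tau/(2m)}=\frac{\mathrm P(Y<\xi)}{1+\gamma h''(\xi)}.$$
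3. *If the errors are Gaussian, then $\Gamma=(1+o(1))\,\sigma\sqrt{2h(y_0)\ln\sigma}$ as $\sigma\to\infty$.*

The leading term in part 3 does not depend on $\xi$. Moving to a stricter point of the trade-off curve does not reduce it.

## IV. The Multi-Process Setting

Let $K\ge2$ and $\lambda\ge1$. Write $\theta=\theta_K$ and
$$\Gamma_K=\theta-\inf\overline{\mathtt{AoI}},$$
where the infimum is over all policies. This is the improvement over the best blind policy when there is no error constraint. In this section, $c$ and $C$ denote positive constants that depend only on $K$, $h$ and the law of $Y$. They may change from line to line.

Index the initial samples by $1-K,\dots,0$, with $Y_j=Y_0$, $S_j=-Y_0$ and $D_j=Z_j=N_j=0$. For a horizon $n$ and waiting times $W=(W_i)$, define
$$P_j=D_{\min(j+K,n)}-S_j,\qquad Q_n(W)=\frac12\sum_{j=1-K}^{n-1}\left(P_j^2-Y_j^2\right).$$
This is the true area when the destination always holds the last $K$ samples, as it does under round-robin. Each $P_j$ is affine in $W$, and $W_i$ enters exactly $P_{i-K+1},\dots,P_i$, with coefficient one.

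The held samples are distinct, so no schedule has a true area below $Q_n(W)$ (cf. [5]). Hence $\theta=\inf_W\limsup_n\mathrm E[Q_n]/\mathrm E[D_n]$. The functional $F_n(W)=\mathrm E[Q_n-\theta D_n]$ is convex, and every causal $W$ satisfies
$$\limsup_n\frac{F_n(W)}{\mathrm E[D_n(W)]}\ge0.\tag{12}$$
Evaluating $W=0$ gives
$$\theta\le\frac{K\,\mathrm E[Y^2]}{2s}+\binom{K+1}2s\le C.\tag{13}$$

We also have $Q_n\ge\frac12\sum_{i<n}L_i^2\ge D_n^2/(2n)$. The rest intervals of each server are disjoint, so $\sum_{i<n}R_i\le K(D_n+Y_0)$. Consequently, whenever $\mathrm E[Q_n]\le C\,\mathrm E[D_n]$,
$$\mathrm E[D_n]\le Cn,\qquad\max_{i<n}\mathrm E[W_i^2]\le Cn,\qquad\sum_{i<n}\mathrm E[R_i]\le Cn.\tag{14}$$

Let $V_i$ be the sum of the stamps held during epoch $i$, minus $S'_{i-K+1}+\dots+S'_i$. For every policy,
$$\mathrm E[D_n](A_n-\theta)=F_n(W)-\sum_{j<n}\mathrm E[Z_j(P_j-Y_j)]-\sum_{i<n}\mathrm E[V_iL_i].\tag{15}$$
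The first sum is the gain from waiting, and the second is the gain from scheduling. Finally, put $T_i=Y_i+X_{i+1}$, so that $S_{i+1}-S_i=T_i+W_i$.

### A. A Bound for All Policies

We first absorb the gain from waiting. Let $\tilde W_i$ be the conditional expectation of $W_i$ given the entire sequences $X$ and $Y$, as in the derandomization argument of [4]. This sequence is causal, since future values of $X,Y$ are independent of $\mathcal F_i$. It has $\tilde P_j=\mathrm E[P_j|X,Y]$, and so
$$F_n(W)=F_n(\tilde W)+\tfrac12\sum_j\mathrm E[(P_j-\tilde P_j)^2].\tag{16}$$
Since $\mathrm E[Z_j|X,Y]=0$,
$$\mathrm E[Z_j(P_j-Y_j)]=\mathrm E[Z_j(P_j-\tilde P_j)]\le\sigma^2+\tfrac14\mathrm E[(P_j-\tilde P_j)^2].\tag{17}$$

Next, let $\hat W_i=\min(W_i,\theta)$ and $O_i=W_i-\hat W_i$. Then $P_j\ge\hat P_j$ for all $j$. For $i\ge0$ we have $P_i-\hat P_i\ge O_i$, and $\hat P_i\ge\theta$ whenever $O_i>0$. Expanding the squares gives
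$$F_n(W)\ge F_n(\hat W)+\tfrac12\sum_i\mathrm E[O_i^2].$$
Average this with (16), and apply convexity at $\bar W=(\tilde W+\hat W)/2$. Then (15) and (17) yield
$$\mathrm E[D_n](A_n-\theta)\ge F_n(\bar W)-n\sigma^2+\tfrac14\sum_i\mathrm E[O_i^2]-\sum_i\mathrm E[V_iL_i].\tag{18}$$

We bound the last sum by a charging argument. Put $b_j=2\sigma|N_j|$. In epoch $i$, match the held samples $j\le i-K$ one-to-one with the samples $l\in\{i-K+1,\dots,i\}$ that are not held. Each pair contributes to $V_i$ the amount
$$S_j'-S_l'\le\max(b_j,b_l)-(S_l-S_j).$$
If this amount is positive, charge it to the member of the pair with the larger $b$. At most $K$ samples are charged in an epoch, each at most once.

If sample $r$ is charged in epoch $i$, then $1\le r\le i$ and the charge is at most
$$u_r=[b_r-\min(T_{r-1},T_r)]^+\le b_r.$$
Moreover, whether $r$ is the earlier or the later member of its pair,
$$D_{i-K}\le S_{i-K+1}\le S_l<S_r+b_r.\tag{19}$$

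Inequality (19) has two consequences. First, sample $r$ is charged in at most
$$K+\#\{\ell\ge0:Y_{r+1}+\dots+Y_{r+\ell}\le b_r\}$$
epochs. These service times are independent of $(b_r,u_r)$, and their renewal function at $b$ is at most $C(1+b)$. Thus
$$\sum_i\mathrm E[V_i^+]\le C\sum_r\mathrm E[u_r(1+b_r)]\le Cn\left(\sigma^2+\mathrm E[2\sigma|N|-X-Y]^+\right).\tag{20}$$
Here and below, $N,X,Y$ inside such an expectation are independent copies of $N_1,X_1,Y_1$, and $\mathrm E[\cdot]^+$ is the mean of the positive part.

Second, apply (19) to the last epoch in which $r$ is charged. All but the last $K+1$ of its charged epochs then lie in $[S_r,S_r+b_r]$, so their $O_i$ sum to at most $b_r$. For the remaining epochs, use $b_rO_i\le Kb_r^2+O_i^2/(4K)$. Summing over $r$,
$$\sum_iV_i^+O_i\le\left(1+K(K+1)\right)\sum_rb_r^2+\tfrac14\sum_iO_i^2.\tag{21}$$

Since $V_i$ is $\mathcal F_i$-measurable, $\mathrm E[V_iL_i]\le\mathrm E[V_i^+(s+\theta+O_i)]$. Insert (20) and (21) into (18), where the terms in $O_i^2$ cancel. Divide by $\mathrm E[D_n]$, which is at least $n\mu$ and at least $\mathrm E[D_n(\bar W)]$. Applying (12) to $\bar W$ gives
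$$\Gamma_K\le C\left(\sigma^2+\mathrm E[2\sigma|N|-X-Y]^+\right).\tag{22}$$

### B. Maximum Displayed Age First with Blind Waiting

Scheduling gains when two consecutive stamps are out of order. To use this, we need a nearly optimal waiting policy that often takes samples back to back. We obtain one without solving for the optimum.

Fix $0<\epsilon<1$, and choose $W$ with $\limsup\mathrm E[Q_n]/\mathrm E[D_n]<\theta+\epsilon$. By (16), we may take $W$ to be a function of the sequences $X,Y$ only. For large $n$, (14) holds and $F_n(W)\le C\epsilon n$.

Let $y=\mathrm E[Y^2]/\mu$, and note that $\mathrm P(Y\ge y)>0$. For $i\ge K$, define
$$\mathcal E_i=\{Y_{i-K+1},\dots,Y_{i-1}\ge y\},\qquad q=\mathrm P(\mathcal E_i)>0.$$
Let $\check W_i=0$ on $\mathcal E_i$, and $\check W_i=W_i$ otherwise. By convexity,
$$Q_n(W)-Q_n(\check W)\ge\sum_{i=K}^{n-1}\mathbf 1_{\mathcal E_i}W_i\sum_{j=i-K+1}^i\check P_j.$$

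For $i\le n-K$, on $\mathcal E_i$, we have $\mathrm E[\check P_j|\mathcal F_i]\ge(i-j)y+(j+K-i)s$. So the inner sum has conditional mean at least
$$\binom K2y+\binom{K+1}2s\ge\theta,$$
by (13) and $K\ge2$. Deleting these waits therefore does not increase $F_n$. The last $K-1$ waits have mean at most $C\sqrt n$ by (14). Hence
$$F_n(\check W)\le C\epsilon n+C\sqrt n.\tag{23}$$

Now use the waits $\check W$, and always serve the process with the largest displayed AoI. The first sum in (15) vanishes, since $\check W$ depends only on $X,Y$. By induction, the stamps held in epoch $i$ are $S_i'$ and the $K-1$ largest earlier stamps. Hence every $V_i$ is nonnegative, and
$$V_{i+K}\ge[S_i'-S'_{i+1}]^+.$$
On $\mathcal E_i$, the right side equals $[Z_i-Z_{i+1}-T_i]^+$. Jensen's inequality over $N_{i+1}$ gives
$$\mathrm E[V_{i+K}L_{i+K}]\ge s\,\mathrm E\left[\mathbf 1_{\mathcal E_i}[Z_i-T_i]^+\right].$$

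Since $D_n(\check W)\le D_n(W)$, this policy also has $\sum_{i<n}\mathrm E[R_i]\le C_1n$, with $C_1$ independent of $\epsilon$. Put $\rho=2C_1/q$. By Markov's inequality,
$$\sum_{i=K}^{n-K-1}\mathrm P(\mathcal E_i,\,R_{i-1}\le\rho)\ge qn/2-2K.$$
The event at index $i$ belongs to $\mathcal F_{i-1}$, so it is independent of $(N_i,T_i)$. Also, $[vN_i-T_i]^+$ is nondecreasing in $v\ge0$. Therefore
$$\sum_{i<n}\mathrm E[V_iL_i]\ge s\,(qn/2-2K)\,\mathrm E\left[\sigma\sqrt{h(\rho)}\,N-X-Y\right]^+.$$
Substitute this and (23) into (15), use $n\mu\le\mathrm E[D_n]\le Cn$, and let $n\to\infty$ and then $\epsilon\to0$. Combined with (22), this gives the main result of this section.

**Theorem 3.** *For $K\ge2$ identical processes, there are constants $c,C>0$, depending only on $K$, $h$ and the law of $Y$, such that for all $\lambda\ge1$, all $\sigma>0$ and every error law,*
$$c\,\mathrm E[c\sigma N-X-Y]^+\le\Gamma_K\le C\left(\sigma^2+\mathrm E[2\sigma|N|-X-Y]^+\right).$$

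For Gaussian errors the left side is always positive. The optimal displayed AoI is then strictly below that of every blind policy, including the round-robin and asymmetric policies of [1].

### C. Safe Weights

Fix an error law, and choose $\zeta>0$ with $\mathrm P(cN\ge3\zeta)>0$, where $c$ is the constant of Theorem 3. For $\sigma\le1$ and $\lambda\ge1/\sigma$, we have $\mathrm P(X\le\zeta\sigma)\ge1-\exp(-\zeta)$. Theorem 3 then gives
$$\Gamma_K\ge c'\sigma\,\mathrm P(Y\le\zeta\sigma),\tag{24}$$
with $c'>0$ independent of $\sigma$ and $\lambda$. If $Y$ has an atom at zero, it follows that $\Gamma_K=\Theta(\sigma)$ in this range. For one process the gain is only $O(\sigma^2)$, by (10).

More generally, suppose that $\mathrm P(Y\le u)/u$ is unbounded. By (24), $\Gamma_K/\sigma^2$ is then unbounded, while $\overline{\mathtt e}\le K\sigma^2$. So no $\beta>0$ is safe for all $\lambda\ge1$.

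Conversely, suppose that $\mathrm P(X+Y\le u)\le c_0u$ for all $u>0$. Then $\mathrm E[2\sigma|N|-X-Y]^+\le2c_0\sigma^2$, and so $\Gamma_K\le C(1+c_0)\sigma^2$. It remains to replace $\sigma^2$ by the error of the policy. There are two cases.

If $\overline\Delta<2\theta$, then (14) holds for large $n$. Jensen's inequality gives $e_n\ge\sigma^2h(C)$, and hence $\overline{\mathtt{AoI}}\ge\theta-C(1+c_0)\,\overline{\mathtt e}$.

If $\overline\Delta\ge2\theta$, let $H_j$ be the time for which sample $j$ is held in $[0,D_n]$. The true area is at least $\frac12\sum_jH_j^2$. It exceeds the displayed area by $\sum_jZ_jH_j\le\sum_j(Z_j^2+H_j^2/4)$. Thus $A_n\ge\Delta_n/2-e_n/s$, and $\overline{\mathtt{AoI}}\ge\theta-\overline{\mathtt e}/\mu$.

In both cases, a small enough $\beta$ is safe, and it depends on $\lambda$ only through $c_0$. Since $\mathrm P(X+Y\le u)\le\mathrm P(Y\le u)$, we arrive at the following dichotomy.

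**Corollary 2.** *For $K\ge2$ identical processes, some $\beta>0$ is safe for all $\lambda\ge1$ if and only if $\sup_{u>0}\mathrm P(Y\le u)/u<\infty$.*

For gamma or Weibull service times, the condition holds exactly when the shape parameter is at least one. The exponential service times of [1] lie on the boundary. For each fixed $\lambda\ge1$ some safe weight exists, since one may take $c_0=\lambda$.

## V. Numerical Results

We evaluate Theorem 1 with the single-process parameters of [1], namely $\lambda=9$, $Y\sim\exp(1)$, $\sigma=1$ and $h(x)=\exp(-\alpha x)$. The threshold $\xi^\circ$ solves $\xi^2+2\xi/9=2\exp(-\xi)$. This gives $\xi^\circ\approx0.830$, $m\approx1.377$ and $A^*\approx1.941$. The error at this threshold is
$$\tau=\exp(-\alpha\xi^\circ)\left(1-\frac\alpha{1+\alpha}\exp(-\xi^\circ)\right).$$

| $\alpha$ | Error $\tau$ | Infimum of displayed AoI, $A^*-\delta$ | Corresponding true AoI, $A^*+\delta$ |
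|---|---|---|---|
| 0.1 | 0.884 | 1.620 | 2.262 |
| 0.5 | 0.564 | 1.736 | 2.146 |
| 1 | 0.341 | 1.817 | 2.065 |
| 2 | 0.135 | 1.892 | 1.990 |

Zero-waiting has AoI $2.011$, so optimal blind waiting gains $0.070$. In the first three rows, the further gain from reacting to the stamps is larger than this. In those rows, under the extremal error laws, thresholding the displayed AoI looks better than the policy of [1] while its true AoI is worse than that of zero-waiting. For any fixed error law, Theorem 2 shows that about $56\%$ of $\delta$ is attainable at $\xi^\circ$ as $\sigma\to0$.

The effect grows with the speed of the channel. Dividing the arrival and service times by $50$, with $\alpha=0.5$, gives $A^*\approx0.039$ and $\delta\approx17.9$.

## VI. Conclusion

Unbiased time stamps have been shown to bias the average AoI once sleeping or scheduling reacts to them. For one process, the exact region of true and displayed AoI over all error laws has been found along the trade-off curve of [1]. That curve is optimal for the true AoI, and it can be lowered by up to $\tau/(2m)$ for the displayed AoI. For identical processes, the gain from joint scheduling and waiting has been bounded from both sides, and the service times that admit a weight safe for all $\lambda\ge1$ have been characterized. Heterogeneous processes, and the exact optimum for a fixed error law at intermediate noise levels, remain open.
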